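# ON THE OPTIMALITY OF THE INEXACT RESTORATION COMPLEXITY BOUND IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity theorem of Bueno and Martínez for inexact restoration concerns a single infinite run that does not depend on any tolerance. For every $\varepsilon$, that run contains $O(\varepsilon^{-1})$ iterates with infeasibility above $\varepsilon$ and $O(\varepsilon^{-2})$ iterates with projected gradient above $\varepsilon$. We determine all the pairs of exponents $(a,b)$ that can take the place of $(1,2)$ for deterministic first-order methods when every evaluation point is counted. We assume Lipschitz gradients, a uniform constraint qualification, and a feasible initial point. The answer depends only on $d$, the number of variables minus the number of equations. If $d=1$, every positive pair is attainable. If $d=2$, the conditions are $a\ge1/2$ and $b\ge1$. If $d\ge3$, they are $b\ge2$ and $1/(2a)+1/b\le1$. Thus the pair $(1,2)$ is Pareto optimal as soon as there are three degrees of freedom. The lower bounds hold even if the constants may depend on the individual problem.

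**Key words.** complexity, constrained optimization, inexact restoration methods, first-order methods, lower bounds

**AMS subject classifications.** 68Q25, 90C30, 90C60

## 1. Introduction.

Inexact restoration (IR) methods [11] alternate steps that reduce infeasibility with steps that reduce the objective function on a linearization of the constraints. Bueno and Martínez [2] proved that a regularized IR method has complexity $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$. Their theorem says more than a bound on the time needed to meet a stopping criterion. The algorithm is not told the tolerances, and the bound applies to the *total* number of unsatisfactory iterations in an infinite run. It comes from the summability of the infeasibilities and of the squared projected gradients.

The lower bounds for general methods that we know concern the first time at which a tolerance is met. For functions with Lipschitz gradient, the situation is as follows.

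1. On $\mathbb R^d$, the exponent $2$ is sharp for steepest descent [4], and it is optimal among all methods if $d$ may grow [3]. Recent work shows that it is optimal in fixed dimension [13, 17]. For deterministic methods this is known for $d\ge4$, and the case $d=3$ is open [13].
2. On a $d$-dimensional cube, the exponent $2$ is never optimal [15, 1]. The optimal deterministic exponent is $1/2$ for $d=2$ [15, 9], at most $1$ for $d=3$, and $2(d-1)/(d+1)$ for $d\ge4$ [1, 13].

The domain in [2] is a compact polytope, so the second item suggests that the bounds of [2] could be improved in every fixed dimension. We show that this is false if the bounds are required in their original counting form. Suppose that a deterministic method must make only $O(\varepsilon^{-a})$ evaluations at points with infeasibility above $\varepsilon$, and only $O(\varepsilon^{-b})$ evaluations at points with projected gradient above $\varepsilon$, for all $\varepsilon$ at once. Under Assumption 2.1 below, for $n$ variables, $m\ge1$ equations, and $d=n-m$, Theorem 3.6 says that this is possible exactly in the following cases.

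| Degrees of freedom | Attainable positive exponents |
|---|---|
| $d=1$ | all $(a,b)$ |
| $d=2$ | $a\ge 1/2$ and $b\ge1$ |
| $d\ge3$ | $b\ge2$ and $\frac1{2a}+\frac1b\le1$ |

For $d\ge3$, then, the exponent $2$ cannot be lowered, and the exponent $1$ can be lowered only by raising the other one. For $d=2$, both terms of the bound can be replaced by their square roots. We count evaluation points because a method could otherwise hide any search inside an iteration.

The lower bound uses functions whose gradient is small only along a network of narrow valleys. A method that jumps lands where the gradient and the infeasibility are large. A method that follows the valleys finds that they are fractal curves of dimension almost two.

Several ingredients have earlier sources. The fractal valley is inspired by Whitney's example [16]. Resisting oracles go back to [12]. Hiding a stationary point at the end of a grid path is the approach of [15, 1], interpolation of grid data is used in [6, 9], and our rule for extending the path adapts the adversary of [10]. The algorithm for $d\le2$ combines the trapping idea of [1, 9] with branch and bound. Composite steps like those of Algorithm 2.1 are classical; see [5] for a complexity analysis related to the case $b=2$.

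Section 2 contains the definitions, the algorithms, and the upper bounds. The lower bounds and the classification are proved in section 3. Open questions are collected in section 4.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $P_D$ for the projection onto a closed convex set $D$, and $e_i$ for the coordinate vectors. A *cutoff* is a smooth compactly supported function with values in $[0,1]$ that equals $1$ near the origin.

## 2. Algorithms and upper bounds.

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0\quad\text{and}\quad x\in\Omega, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, $1\le m<n$, and $\Omega$ is a compact convex polytope of diameter $R$. We set $d=n-m$. The optimality measure is the one used in [2]. For $x\in\Omega$, let

$$D(x)=\{z\in\Omega:\nabla h(x)^T(z-x)=0\},\qquad \pi(x)=P_{D(x)}(x-\nabla f(x))-x,\qquad \chi(x)=\|\pi(x)\|.$$

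Since $x\in D(x)$, we have $\chi(x)\le\|\nabla f(x)\|$ and $\nabla f(x)^T\pi(x)\le-\chi(x)^2$.

**Assumption 2.1.** On $\Omega$, both $\nabla f$ and $\nabla h$ are bounded by $L$ and are $L$-Lipschitz. A feasible point $x^0$ is given. There is $\sigma>0$ such that $\nabla h(x)^T(\Omega-x)\supset B(0,2\sigma)$ whenever $x\in\Omega$ and $\|h(x)\|\le\sigma$.

The last requirement is a uniform version of Robinson's constraint qualification [14]. In this section, the constants in $O(\cdot)$ depend only on $n,m,R,L,\sigma$ and on algorithmic parameters.

A *method* is a deterministic rule that knows $\Omega,L,\sigma,x^0$ and generates an infinite sequence $x^0,x^1,\ldots$ in $\Omega$, with repetitions allowed. Each point may depend on the values of $f,\nabla f,h,\nabla h$ at the previous ones. We define

$$N_{feas}(\varepsilon)=\#\{k:\|h(x^k)\|>\varepsilon\},\qquad N_{opt}(\varepsilon)=\#\{k:\chi(x^k)>\varepsilon\}.$$

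Given $n$ and $m$, a pair $(a,b)$ of positive numbers is *attainable* if, for all $\Omega,L,\sigma$, some method satisfies

$$N_{feas}(\varepsilon)=O(\varepsilon^{-a})\quad\text{and}\quad N_{opt}(\varepsilon)=O(\varepsilon^{-b}),\qquad 0<\varepsilon\le1, \tag{2.2}$$

on every problem that fulfills Assumption 2.1.

The first lemma collects the consequences of the constraint qualification.

**LEMMA 2.2.** *Suppose that Assumption 2.1 holds, let $\kappa=R/(2\sigma)$, and let $x,z\in\Omega$ have infeasibility at most $\sigma$. Then the $m$ singular values of $\nabla h(x)$ are at least $1/\kappa$, and there is $p$ such that*

$$x+p\in\Omega,\qquad \nabla h(x)^Tp=-h(x),\qquad \|p\|\le\kappa\|h(x)\|. \tag{2.3}$$

*Moreover, $|\chi(x)-\chi(z)|=O(\|x-z\|^{1/2})$.*

*Proof.* The first two claims follow from Assumption 2.1 by scaling toward $x$. Let $q\in\Omega$ with $r=\nabla h(x)^T(q-x)\ne0$, and choose $q'\in\Omega$ with $\nabla h(x)^T(q'-x)=-2\sigma r/\|r\|$. The segment $[q,q']$ meets $D(x)$ within distance $\kappa\|r\|$ of $q$. If $q\in D(z)$, then $\|r\|\le L(R+1)\|x-z\|$. So the Hausdorff distance $\Delta$ between $D(x)$ and $D(z)$ is $O(\|x-z\|)$.

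Let $v=x-\nabla f(x)$, $P=P_{D(x)}(v)$, and $P'=P_{D(z)}(v)$. Adding the variational inequalities of the two projections gives $\|P-P'\|^2\le(\|v-P\|+\|v-P'\|)\Delta$. The last claim follows because $\nabla f$ is Lipschitz and projections are nonexpansive. ∎

*Remark.* Under Assumption 2.1, the bounds of [2] extend to all evaluation points, provided that restoration does not fail and the regularization parameters are never decreased. Indeed, only $O(1)$ trial points are then rejected in the whole run. By [2, Lemmas 2.4 and 2.5], a restoration phase that starts with infeasibility $\eta$ visits $O(1)$ points, all with infeasibility at most $\eta$ and within $O(\eta)$ of the restored point. Lemma 2.2 and [2, (3.10) and (3.22)] now give (2.2) with $(a,b)=(1,2)$.

Our first algorithm shortens the tangent steps in order to lose less feasibility.

**Algorithm 2.1. Damped tangent steps.** Let $b\ge2$ and $0<\alpha\le L^{2-b}$. For $k=0,1,\ldots$, do the following.

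**Step 1.** Compute the vector $p^k$ of least norm such that $x^k+p^k\in\Omega$ and $\nabla h(x^k)^Tp^k=-h(x^k)$.

**Step 2.** Set $x^{k+1}=x^k+\frac12p^k+\frac12\alpha\chi(x^k)^{b-2}\pi(x^k)$.

**THEOREM 2.3.** *Suppose that Assumption 2.1 holds and that $\alpha$ is small enough in terms of $b,R,L,\sigma$. Then Algorithm 2.1 is well defined and satisfies (2.2) with $a=b/(2b-2)$.*

*Proof.* Write $\eta_k=\|h(x^k)\|$, $\chi_k=\chi(x^k)\le L$, and $s_k=\alpha\chi_k^{b-1}$. Let $\bar\eta=\min\{\sigma,1/(L\kappa^2)\}$. If $\eta_k\le\bar\eta$, then $p^k$ exists, $x^{k+1}$ is the midpoint of two points of $\Omega$, and

$$\eta_{k+1}\le\tfrac12\eta_k+\tfrac L4(\kappa^2\eta_k^2+s_k^2)\le\tfrac34\eta_k+\tfrac L4s_k^2. \tag{2.4}$$

For small $\alpha$ we have $Ls_k^2\le\bar\eta$, so $\eta_k\le\bar\eta$ for all $k$. Similarly,

$$f(x^{k+1})-f(x^k)\le-\tfrac\alpha2\chi_k^b+\left(\tfrac{L\kappa}2+\tfrac14\right)\eta_k+\tfrac L4s_k^2. \tag{2.5}$$

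By (2.4) and $\eta_0=0$,

$$\sum_{k\le j}\eta_k\le L\sum_{k\le j}s_k^2\le\alpha^2L^{b-1}\sum_{k\le j}\chi_k^b.$$

Summing (2.5) therefore gives $\sum_k\chi_k^b\le4LR/\alpha$ for small $\alpha$. Since $a\le1$, (2.4) also gives $\eta_{k+1}^a\le(3/4)^a\eta_k^a+O(\chi_k^b)$. Hence $\sum_k\eta_k^a=O(1)$, and (2.2) follows. ∎

The second algorithm is meant for $d\le2$. Its purpose is theoretical, and its constants may be exponential in $n$.

Let $0<\delta<\rho$. For $c\in\Omega$ with $\|h(c)\|\le2L\delta$, use orthonormal coordinates $x=(x',x'')\in\mathbb R^d\times\mathbb R^m$ centered at $c$, with $x'$ along $\ker\nabla h(c)^T$. Let $T_c=[-\rho,\rho]^n$ in these coordinates. By Lemma 2.2, we can fix first $\rho$ and then $\delta$ so small that, for $x,z\in\Omega\cap2T_c$,

$$\|h(x)\|\le\sigma,\qquad \|x''-z''\|\le\kappa\|h(x)-h(z)\|+\frac{\|x-z\|}{8\sqrt n},\qquad \|x''\|\le\kappa\|h(x)\|+\frac\rho2. \tag{2.6}$$

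The third inequality follows from the second with $z=c$.

Set $\nu=1+L\kappa+R/\delta$ and $\Lambda=\frac92nL(1+\nu)$. We use the merit function $\Phi=f+\nu\|h\|$ and its convex models

$$\Phi_z(x)=f(z)+\nabla f(z)^T(x-z)+\nu\|h(z)+\nabla h(z)^T(x-z)\|.$$

Fix a cube containing $\Omega$, called the root. A *cell* is a closed dyadic subcube of the root that meets $\Omega$. For a cell $Q$ of side $w$, let $Q^+$ be the concentric cube of side $3w$. If $z\in\Omega$ lies in the parent of $Q$, then

$$|\Phi-\Phi_z|\le\Lambda w^2\quad\text{on }Q^+\cap\Omega. \tag{2.7}$$

The algorithm keeps an incumbent $\bar x$, which need not be an evaluation point, and a number $\bar U\ge\Phi(\bar x)$. To *examine* a cell $Q$ of side $w$ whose parent has a sample $z$ means the following.

- Compute a minimizer $p_Q$ of $\Phi_z$ on $Q^+\cap\Omega$ and set $U_Q=\Phi_z(p_Q)+\Lambda w^2$. If $U_Q<\bar U$, set $(\bar x,\bar U)=(p_Q,U_Q)$.
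- Compute a minimizer $z_Q$ of $\Phi_z$ on $Q\cap\Omega$. If $U_Q<\Phi_z(z_Q)-\Lambda w^2$, *discard* $Q$. Otherwise, evaluate at $z_Q$, which becomes the *sample* of $Q$.

To *sweep* a set $W$ means to examine, largest first and for as long as there are any, the unexamined cells $Q$ whose parent has a sample and for which $Q^+\cap W\neq\emptyset$. A sweep may last forever.

**Algorithm 2.2. Nested sweeps.**

**Step 0.** Give the root the sample $x^0$ and set $(\bar x,\bar U)=(x^0,\Phi(x^0))$. Evaluate at the points of a $\delta$-net of $\Omega$ of size $O(1)$.

**Step 1.** Sweep the union of the sets $\partial T_c$ over the net points $c$ with $\|h(c)\|\le2L\delta$. Let $T_0$ be one of these cubes that contains $\bar x$. Set $j=0$.

**Step 2.** Write $T_j=T_j'\times[-\rho,\rho]^m$, and split it into $2^d$ boxes by halving the sides of $T'_j$. Sweep the union of their boundaries. Let $T_{j+1}$ be one of these boxes that contains $\bar x$. Increase $j$ and repeat Step 2.

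The next lemma shows that the samples of small cells are good points.

**LEMMA 2.4.** *Suppose that Assumption 2.1 holds. If $z$ is the sample of an examined cell of side $w$ and $\|h(z)\|\le\sigma$, then $\|h(z)\|=O(w^2)$ and $\chi(z)=O(w)$.*

*Proof.* The cell was not discarded, so (2.7) gives $\Phi(z)\le\Phi(x)+4\Lambda w^2$ for $x\in\Omega\cap B(z,w)$. Hence $\Phi_z(z)-\Phi_z(x)\le5\Lambda w^2$ on that set.

Let $p$ be given by (2.3) at $z$, and let $t\in[0,1]$. The step $tp$ decreases $\Phi_z$ by at least $t\|h(z)\|$, and the step $t\pi(z)$ decreases it by at least $t\chi(z)^2$. Taking the largest values of $t$ that keep these steps in $B(z,w)$, we get

$$\min\{\|h(z)\|,w/\kappa\}\le5\Lambda w^2,\qquad \min\{\chi(z)^2,w\chi(z)\}\le5\Lambda w^2.$$

If $w/\kappa\le5\Lambda w^2$, then $w$ is bounded below and $\|h(z)\|\le\sigma=O(w^2)$. Both claims follow. ∎

**THEOREM 2.5.** *Suppose that Assumption 2.1 holds. Algorithm 2.2 is well defined and makes infinitely many evaluations. If $d=2$, it satisfies (2.2) with $(a,b)=(1/2,1)$. If $d=1$, both counts are $O(1+\log^2\varepsilon)$.*

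*Proof.* Since $\Phi(\bar x)\le\Phi(x^0)$, we always have $\|h(\bar x)\|\le LR/\nu\le L\delta$. So $T_0$ exists. After $\partial T_j$ has been swept, every cell $Q$ such that $Q^+$ meets $\partial T_j$ has been examined or has a discarded ancestor. For a cell examined in the next sweep, $Q^+$ therefore meets $T_j$ but not $\partial T_j$, so $Q^+\subset T_j$. Thus $\bar x$ stays in $T_j$, and $T_{j+1}$ exists.

Suppose that there are only finitely many evaluations. Then all sweeps end and $\bar x$ is eventually constant. The sides of $T_j'$ tend to zero, so $Q^+$ meets some $\partial T_j$ for every cell $Q\ni\bar x$. Hence $\bar x$ lies in a discarded cell $Q$. By (2.7), $\bar U\le U_Q<\Phi(\bar x)$, a contradiction.

We now count the samples of cells of side $w\le w_0$, where $w_0$ is a small constant. There are $O(1)$ other evaluations. Such a sample $z$ is within $2\sqrt n\,w$ of the boundary of a swept box $T'\times[-\rho,\rho]^m\subset T_c$. By (2.6) and Lemma 2.4,

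$$\|h(z)\|=O(w^2),\qquad\chi(z)=O(w),\qquad\|z''\|\le\rho/2+O(w^2).$$

So $z'$ is within $O(w)$ of $\partial T'$.

The sets $\partial T'$ of Step 1 can be covered by $O(w^{1-d})$ balls of radius $w$. Those of round $j$ need $O((2^{-j}/w)^{d-1})$ balls if $2^{-j}\rho\ge w$. All the remaining rounds together need $O(1)$ balls, because the boxes are nested. By (2.6), two samples of side $w$ in the same $2T_c$ whose first components are $O(w)$ apart are themselves $O(w)$ apart. Each ball therefore accounts for $O(1)$ cells.

The number of samples of side $w$ is thus $O(1/w)$ for $d=2$ and $O(1+|\log w|)$ for $d=1$. It remains to sum over the dyadic sides $w$ that exceed a constant times $\sqrt\varepsilon$ for $N_{feas}$, and a constant times $\varepsilon$ for $N_{opt}$. ∎

## 3. Lower bounds and optimal exponents.

In Lemmas 3.1–3.4 we take $d\in\{2,3\}$ and fix $\theta\in(0,1)$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$ and $\theta$.

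The first lemma builds a valley that is expensive to traverse, however small its slope is.

**LEMMA 3.1.** *Let $Z=[-1,1]^2$. For every $\tau>0$ there is a smooth function $V_\tau(s,z)$ on $\mathbb R^2$, without critical points, such that $V_\tau-(\tau s+z^2)$ has compact support in the interior of $Z$, $\|\nabla^2V_\tau\|\le C$, and*

$$\int_\gamma\|\nabla V_\tau\|^\theta\ge c$$

*for every rectifiable path $\gamma$ in $Z$ that joins the sides $s=-1$ and $s=1$. The integral is taken with respect to arc length.*

*Proof.* Let $M=\lceil\lambda^{-1-\theta}\rceil$. Since $M\lambda^2\to0$ as $\lambda\to0$, we can fix $\lambda$ and points $q_i$, $(s_i,0)$, $1\le i\le M$, with the following property. The discs $B(q_i,2\lambda)$ are disjoint and lie in the interior of $Z$, and the same holds for their images under the maps

$$q_i+(s,z)\mapsto(s_i+2\lambda s,z).$$

We use the disc theorem [8, Chapter 8, section 3]: two families of $M$ disjoint orientation-preserving embeddings of a closed disc into a connected oriented surface differ by a compactly supported diffeomorphism. It gives a diffeomorphism $\Theta$ of the plane that extends these $M$ maps and is the identity outside a compact subset of the interior of $Z$.

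The function $W_\tau=(\tau s+z^2)\circ\Theta$ has no critical points. On the $i$th disc,

$$W_\tau(q_i+\lambda(s,z))=\tau s_i+\lambda^2(2\tau s+z^2).$$

For $\tau\ge1$ put $V_\tau=\tau s+z^2$. For $\tau<1$ define recursively

$$V_\tau(q_i+\lambda(s,z))=\tau s_i+\lambda^2V_{2\tau}(s,z)\quad\text{for }(s,z)\in Z,$$

and put $V_\tau=W_\tau$ outside the squares $q_i+\lambda Z$. The recursion is finite and the scaling preserves Hessians. So only the integral bound remains to be proved.

Let $I(\tau)$ be the infimum of the integral. Clearly $I(\tau)\ge2$ for $\tau\ge1$. Let $\tau<1$. If $\Theta\circ\gamma$ stays in the strip $|z|\le\lambda$, then $\gamma$ crosses each of the $M$ small squares between its left and right sides. The integral is then at least $M\lambda^{1+\theta}I(2\tau)\ge I(2\tau)$. Otherwise, $\gamma$ contains a point where $\|\nabla V_\tau\|=\|\nabla W_\tau\|\ge c$, and the Hessian bound makes the integral at least a constant $c_1$. Thus $I(\tau)\ge\min\{c_1,I(2\tau)\}$, and the claim follows by induction. ∎

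A *snake* is a self-avoiding path in the grid $\{0,\ldots,K-1\}^d$ that starts at $0$ and whose last coordinate never decreases. A *question* about a vertex is answered by its position along the snake, or by saying that it is not on the snake. The next lemma says that the end of a snake can be kept hidden for a long time.

**LEMMA 3.2.** *Any $\lfloor K^{d-1}/100\rfloor$ adaptively chosen questions can be answered so that, at all times, the answers agree with a snake whose last vertex has not been asked about.*

*Proof.* A layer is a set of vertices with the same last coordinate. Call it *light* if fewer than $K^{d-2}/4$ of its vertices have been asked about. At most $K/25$ layers ever cease to be light. In a light layer, the union of the grid lines of the layer that contain no asked vertex is connected and covers at least $3/4$ of the layer. The *core* is the component of the unasked vertices of the layer that contains this union.

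We maintain a snake that ends in the core of the lowest light layer and has no other vertex in that core. Consider a new question. If the layer remains light, its new core is contained in the old one. We extend the snake by a shortest path to the new core inside the old core.

Otherwise, consider the next light layer. Since $\frac14+\frac14+\frac1{100}<1$, some vertical line without asked vertices meets both the old core and the core of that layer. We extend the snake inside the old core to this line, and then vertically to that layer.

In both cases we answer according to the extended snake. No previously asked vertex has been added, so the earlier answers remain correct. ∎

We now associate a function with a snake. Let $K\ge100$ and $X=[-4K,4K]^{d-1}\times[0,8K]$. We write points as $(y,t)$ and call $t$ the height. The grid vertex $(i,l)$ is placed at the *site* $(2i,3K+3l)$. Joining the origin vertically to the first site, and joining consecutive sites of the snake by segments, gives a lattice path $p_0=0,p_1,\ldots,p_J$. Two points of this path are lattice neighbors only if they are consecutive.

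If $p_j-p_{j-1}$ is horizontal, we call $p_j-e_d$ a *ridge point*. Ridge points are not on the path. A lattice point is a *well*, a *pass*, or a *hill* if the number $o(y)$ of odd coordinates of $y$ is $0$, $1$, or $2$, respectively. With $N$ the number of lattice points of $X$, define

$$(g,g')(y,t)=\begin{cases}(0,\,-j/N)&\text{if }(y,t)=p_j,\\ (1,\,t-1+j/N)&\text{if }(y,t)=p_j-e_d\text{ is a ridge point},\\ (0,\,\|y\|_1/N)&\text{if }t=0,\\ (o(y),\,t)&\text{otherwise.}\end{cases}$$

Let $g_\tau=g+\tau g'$. Fix a smooth $\psi:[0,1]\to[0,1]$ such that $\psi'>0$ on $(0,1)$, $\psi(1-s)=1-\psi(s)$, $\psi(s)=s^2$ near $0$, and $\psi$ is affine near $1/2$. On each unit lattice cube, let $H_\tau$ be the multilinear interpolant of $g_\tau$ composed with $\psi$ in each coordinate.

The normal derivative of $H_\tau$ vanishes on the lattice hyperplanes. For small $\tau$, the gradient $\nabla H_\tau$ is bounded by $C$ and is $C$-Lipschitz. A lattice edge is *flat* if $g$ has the same value at its two ends. Let $\Gamma$ be the union of the lattice points and the flat edges.

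**LEMMA 3.3.** *If $\tau>0$ is small enough in terms of $K$, the following hold for every snake.*

(a) *The critical points of $H_\tau$ are the lattice points.*

(b) *The value $g_\tau(p_J)$ is smaller than the values at its neighbors. For every other lattice point $p$ there is $v\in\{\pm e_i\}$ such that $p+v\in X$, $g_\tau(p+v)<g_\tau(p)$, and $g_\tau(p)<g_\tau(p-v)$ if $p-v\in X$.*

(c) *The critical points of $H_0$ of height at least $1$ lie in $\Gamma$.*

(d) *Let $E$ be a flat edge at distance at least $2$ from $\partial X$, and let $e_i$ be orthogonal to $E$. The means of $g$ over the ends of $E+e_i$ and of $E-e_i$ are either both larger or both smaller than its value on $E$, by at least $1/2$.*

*Proof.* Two facts follow directly from the definition.

- On a vertical edge, $g_\tau$ decreases upward if and only if the upper end is on the path.
- On a horizontal edge of height at least $1$, $g_\tau$ increases with $o(y)$, except on the *reversed* edges. These are the horizontal edges $[p_j,p_{j+1}]$ and $[p_{j-1},p_j]-e_d$ for which $p_j$ is a well. Each reversed edge contains a well, and each well belongs to at most one reversed edge.

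(a) We must show that, on each lattice face of positive dimension, the multilinear interpolant has no critical point in the relative interior. This is true if the face has a *good* direction, one in which $g_\tau$ is strictly monotone in the same sense on all the parallel edges of the face. Edges have a good direction. A face of dimension at least two that meets $t=0$ has a good horizontal direction if it lies in $t=0$ or contains $p_1$, and a good vertical direction otherwise.

Consider a face in $t\ge1$ with no good direction. It has a reversed edge in each of its horizontal directions. It has at most one well at each height, so it is not a horizontal square. It therefore has vertical edges, and some top vertex is on the path.

If the top height is not a multiple of $3$, both wells of the face are path points with a vertical successor. Then the face has no reversed edge, a contradiction. So the top height is a multiple of $3$. If the face is a vertical square, its reversed edge forces its top edge to be on the path, and the vertical direction is good, again a contradiction.

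The only remaining case is a three-dimensional cube whose top face contains a turn $p_{j-1},p_j,p_{j+1}$ of the path, with three ridge points below. In local coordinates, the multilinear interpolant of $g$ on this cube is

$$2s_1s_2+(1-s_1s_2)(1-s_3).$$

Its gradient $(s_2(1+s_3),\,s_1(1+s_3),\,s_1s_2-1)$ does not vanish on $[0,1]^3$. The same is therefore true for $g_\tau$ when $\tau$ is small.

(b) The point $p_J$ is the unique minimizer of $g_\tau$. For $p=p_j$ with $j<J$, take $v=p_{j+1}-p_j$. For a ridge point $p_j-e_d$, take $v=p_{j-1}-p_j$. For $p\ne0$ of height $0$, take a horizontal $v$ that decreases $\|y\|_1$. In all other cases take $v=-e_d$. The inequalities follow from the two facts above and the formula at height $0$.

(c) On horizontal edges, $g$ is nondecreasing with $o(y)$. So a face with a nonflat horizontal edge has no critical point in its relative interior. Flat horizontal edges join a well to a pass. They have value $0$ and height $\equiv0$, or value $1$ and height $\equiv2\pmod 3$. Thus a face of dimension at least two whose horizontal edges are all flat is a vertical square with values $1$ below and $0$ above. It has no such critical point either, and neither does a nonflat edge.

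(d) Wells and passes have values in $\{0,1\}$, and hills have value $2$. Of two vertically adjacent wells at least one has value $0$, and of two vertically adjacent passes at least one has value $1$. This proves the claim for vertical $E$.

If $E$ is horizontal, its horizontal translates join a pass to a hill and have a larger mean. If $E$ has value $0$, the passes above and below it have value $1$. If $E$ has value $1$, the wells above and below it have value $0$. ∎

Next we remove all the critical points except $p_J$ and, when $d=3$, insert the valley of Lemma 3.1 in the flat edges. Let $X'$ be the set of points of $X$ at distance at least $5$ from $\partial X$, and put $\beta=(d-2)\theta$. For a function $F$, a constant $c_0$, and a ball $B=B(\xi,r)$, define

$$G(B)=\max_{B(\xi,r/4)}\|\nabla F\|,\qquad \operatorname{cost}(B)=\begin{cases}r\,G(B)^\beta&\text{if }G(B)\ge c_0r,\\0&\text{otherwise.}\end{cases}$$

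We call $p$ a *regular minimizer* of $F$ if there is $\mu>0$ such that $(\xi-p)^T\nabla F(\xi)\ge\mu\|\xi-p\|^2$ near $p$.

**LEMMA 3.4.** *There are constants $c_0$ and $r_0<1/8$, independent of $K$, and, for every snake, a continuously differentiable $F:\mathbb R^d\to\mathbb R$ with the following properties.*

(i) *$\nabla F$ is $C$-Lipschitz. If $\|\xi\|\ge C_1K$, then $\xi\notin X$, $|F(\xi)|\le2\|\xi\|^2$, and $\xi^T\nabla F(\xi)>0$.*

(ii) *The only critical point of $F$ is $p_J$, and it is a regular minimizer.*

(iii) *The restriction of $F$ to $B(\xi,1)$ is determined by the answers at the sites within distance $10$ of $\xi$.*

(iv) *Every ball of radius $r_0$ in $X'$ has cost at least $c$. If $B_1,\ldots,B_q\subset X'$ are balls of radii at most $r_0$ with disjoint interiors, consecutive ones are tangent, and the first and last centers are at distance at least $3$, then $\sum_i\operatorname{cost}(B_i)\ge c$.*

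*Proof.* Start from $H_\tau(P_X\xi)+\|\xi-P_X\xi\|^2$. The normal derivative of $H_\tau$ vanishes on $\partial X$, so this function satisfies (i). It has no critical point outside $X$. We modify it in three steps. For a given $K$ there are finitely many snakes, and all parameters are chosen to be the same for all of them.

*Lattice points.* Let $p\neq p_J$, and choose $v$ as in Lemma 3.3(b) by a fixed rule. The derivative along $v$ is nonpositive in a small ball around $p$. Subtract $\eta\,\zeta(\xi-p)\,v^T(\xi-p)$, where the cutoff is supported in that ball. Where $\zeta=1$, the derivative along $v$ becomes negative. On the rest of the ball the gradient was bounded away from zero. So, for small $\eta>0$, no critical point remains in the ball. The point $p_J$ is a regular minimizer by Lemma 3.3(b), because $\psi(s)=s^2$ near $0$.

*Normal form on flat edges.* Let $E$ be as in Lemma 3.3(d). Use coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ centered at its midpoint, with $g_\tau$ increasing along $s$. Near the midpoint, the function is a constant plus $\tau's+Q(s,z)$, with $\tau'>0$. In each orthant of $z$,

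$$Q=\sum_iA_i(s)z_i^2+A_{12}(s)z_1^2z_2^2,$$

where the coefficients are affine and bounded, and the last term is absent if $d=2$. By Lemma 3.3(d), there are signs $\omega_i$ such that $\omega_iA_i(0)\ge1/3$ in all orthants. With $Y=\sum_i\omega_iz_i\,\partial/\partial z_i$, we get $YQ\ge c\|z\|^2$ on a cylinder $|s|,\|z\|\le c_2$, where $c_2\le1/10$.

Let $Q_0=\sum_i\omega_iz_i^2$, so that $YQ_0=2\|z\|^2$. Replace $Q$ by

$$\tilde Q=Q+\zeta_1(s)\zeta_2(\|z\|)(Q_0-Q),$$

with cutoffs supported in the cylinder. By spreading $\zeta_2$ over many dyadic scales, we make $\sup_r|r\zeta_2'(r)|$ so small that $Y\tilde Q\ge c\|z\|^2$ still holds, with a smaller $c$. The gradient then has norm at least $c\|z\|$ on the cylinder, and its $s$-component is $\tau'$ on the axis. Moreover, $\tilde Q=Q_0$ on a cube $[-c_3,c_3]^d$.

*Gates.* Let $\ell\le c_3/8$ be a small constant, and call $[-\ell,\ell]^d$ the *gate* of $E$. If $d=2$, we make no further change. If $d=3$, let $S=V_{\tau'/\ell}-(\tau's/\ell+z^2)$, which satisfies $|S|\le C$, and add

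$$\omega_1\,\zeta_3(z_2)\,\ell^2\,S(\omega_1s/\ell,\,z_1/\ell).$$

Here $\zeta_3$ is a cutoff supported in $(-c_3,c_3)$ and equal to $1$ on $[-c_3/2,c_3/2]$. For small $\ell$, the resulting function $F$ satisfies $|\partial F/\partial z_2|\ge|z_2|$ on $[-c_3,c_3]^3$. On the part of this cube where $|z_2|\le c_3/2$, it equals a constant plus

$$\omega_1\ell^2V_{\tau'/\ell}(\omega_1s/\ell,z_1/\ell)+\omega_2z_2^2.$$

So no critical point is created, and (i) and (ii) hold.

On $B(\xi,1)$, the function $F$ depends only on the values of $g_\tau$ within distance $3$ of $\xi$. Each of those values is determined by the answers at the sites within distance $3$ of its lattice point. Here we use that the site of layer $l$ at position $i$ of the snake, counted from $0$, is $p_{3K+2i+l}$. This proves (iii).

To prove (iv), we first note that for each fixed $\Delta>0$, if $\tau$ and $\eta$ are small enough,

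$$\|\nabla F\|\ge c(\Delta)>0\ \text{ at points of $X'$ outside the gates and at distance at least $\Delta$ from $\Gamma$.} \tag{3.1}$$

In the cylinders this follows from the bounds just proved. Elsewhere $\nabla F$ is uniformly close to $\nabla H_0$. There it follows from Lemma 3.3(c) and compactness, since $H_0$ has only finitely many forms on a unit cube. In particular, $c(\Delta)$ does not depend on $K$.

Fix $r_0\le\ell$ so small that $\nabla F$ varies by at most $c(\ell)/2$ over distances $3r_0$. We use (3.1) only for $\Delta=\ell$ and $\Delta=r_0/8$, and we take $c_0$ small enough for the balls considered below to have positive cost.

If a ball $B$ of radius $r\le r_0$ meets a gate, then $\partial F/\partial z_{d-1}=\pm2z_{d-1}$ on $B$. Hence

$$G(B)\ge r/2\qquad\text{and}\qquad\max_B\|\nabla F\|\le G(B)+Cr\le (1+2C)\,G(B). \tag{3.2}$$

If a ball of radius $r_0$ meets no gate, the concentric ball of radius $r_0/4$ contains a point whose coordinates are all at distance at least $r_0/8$ from the integers, and (3.1) applies there. This proves the first part of (iv).

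For the second part, let $\gamma$ be the polygonal path through the centers. Its portion in $B_i$ has length at most twice the radius of $B_i$. Suppose that some point of $\gamma$ is at distance more than $\ell$ from $\Gamma$ in the maximum norm. The balls that cover a subpath of length $r_0$ through this point have $G(B_i)\ge c(\ell)/2$, and their radii add up to at least $r_0/2$. The claim follows in this case.

Otherwise, $\gamma$ stays in the $\ell$-neighborhood of $\Gamma$ in the maximum norm. Some coordinate varies along $\gamma$ by at least $\sqrt3>1+2\ell$, so $\gamma$ crosses a slab $|\xi_i-j-1/2|\le\ell$ with $j$ an integer. The neighborhood meets this slab in disjoint gates. Hence a subpath $\gamma'$ crosses one gate from $s=-\ell$ to $s=\ell$, or in the opposite sense. By (3.2),

$$\sum_i\operatorname{cost}(B_i)\ge c\int_{\gamma'}\|\nabla F\|^\beta.$$

The integral is at least $2\ell$ if $d=2$. If $d=3$, it is at least $c\,\ell^{1+\theta}$ by Lemma 3.1. ∎

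We can now prove that every method is slow on some fixed problem.

**THEOREM 3.5.** *Let $m\ge1$, $d=n-m\ge2$, $\Omega=[-1,1]^n$, $L=2$, $\sigma=1/4$, and $x^0=e_1$. For every method there is a problem satisfying Assumption 2.1 with the following property. Write $\chi_k=\chi(x^k)$ and $\eta_k=\|h(x^k)\|$. Then either $\inf_k(\chi_k+\eta_k)>0$ or, for all $\theta\in(0,1)$,*

$$\sum_k\min\{\chi_k,\sqrt{\eta_k}\}^\theta=\infty\ \text{ if }d=2,\qquad\sum_k\chi_k^\theta\min\{\chi_k,\sqrt{\eta_k}\}=\infty\ \text{ if }d\ge3. \tag{3.3}$$

*Proof.* We write $x=(u,v)\in\mathbb R^d\times\mathbb R^m$ and use problems with objective $f(u)$ and constraint $h(u,v)=v-\phi(u)e_1$. If $d>3$, we let $f$ and $\phi$ depend on only three coordinates of $u$ and ignore the others. So we assume that $d\in\{2,3\}$.

The functions $f$ and $\phi$ will have $1$-Lipschitz gradients bounded by $1/2$, and $|\phi|\le1/4$. Assumption 2.1 then holds, because $\|h(u,v)\|\le1/4$ implies $\|v\|\le1/2$. We start with $f=\delta_0\|u\|^2$ and $\phi=0$, where $\delta_0$ is a small absolute constant. We modify these functions in stages, without changing any information already given to the method. Stage $j\ge1$ uses $\theta=j/(j+1)$.

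At the beginning of a stage, $f$ has a unique critical point $u^*$. There is a ball $U=B(u^*,2\varrho)\subset(-1/2,1/2)^d$, with $\varrho\le2^{-j}$, that contains the $u$-component of no earlier evaluation point. On $U$ we have $\phi=0$, the gradient of $f$ is $2\delta_0$-Lipschitz, and $(u-u^*)^T\nabla f(u)\ge\mu\|u-u^*\|^2$ for some $\mu>0$.

*Inserting a snake.* Let $K$ be large, $w=\varrho/(C_1K)$, and $\xi=(u-u^*)/w$. With $F$ as in Lemma 3.4, for a snake still to be determined, put

$$\tilde f(u)=f(u^*)+\delta w^2F(\xi).$$

Replace $f$ by $\zeta\tilde f+(1-\zeta)f$. Here $\zeta$ is a fixed radially nonincreasing cutoff, scaled to equal $1$ on $B(u^*,\varrho)$ and to be supported in the interior of $U$. The number $\delta\le\min\{\delta_0,\mu/4\}$ is small in terms of $\theta$ and $\delta_0$, and does not depend on $K$.

By Lemma 3.4(i), on the annulus $\varrho\le\|u-u^*\|\le2\varrho$ we have $\tilde f\le f$, and both functions have positive radial derivative. So the new function has positive radial derivative there. The Lipschitz constant of its gradient on $U$ is at most an absolute multiple of $\delta_0$, and it is at most $2\delta_0$ on $B(u^*,\varrho)$.

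*Answering the method.* Let $(u,v)$ be an evaluation point, with scaled coordinate $\xi$. We first ask about all the new sites within distance $10$ of $\xi$, and answer by Lemma 3.2. This determines $F$ on $B(\xi,1)$.

If $\xi\in X$ lies in no ball created earlier in this stage, we create $B=B(\xi,r)$, where $r$ is the smaller of $r_0$ and the distance from $\xi$ to the earlier balls. The interior of $B$ meets no earlier ball and contains no earlier evaluation point. If $B\subset X'$, we make two changes inside it. Both use a fixed cutoff $\zeta_0$ supported in the open unit ball, with $\|\nabla\zeta_0\|\le2$.

1. If $\|\nabla F(\xi)\|<r$, we choose $\xi'\in B(\xi,r/4)$ with $\|\nabla F(\xi')\|=G(B)$, and use $F\circ\Psi$ in place of $F$ on $B$, where
$$\Psi(y)=y+\zeta_0((y-\xi)/r)(\xi'-\xi).$$
Since $\|\nabla\Psi-I\|\le1/2$, this is a diffeomorphism of $B$ and creates no critical point. On $B$ we have $\|\nabla F\|\le Cr$ and $\|\nabla^2\Psi\|\le C/r$, so the new gradient is $C$-Lipschitz.
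2. We set $\phi=\pm\delta w^2r^2\zeta_0((y-\xi)/r)$ at the point with scaled coordinate $y\in B$. The sign is chosen so that $|v_1-\phi(u)|\ge\delta w^2r^2$.

We then report the values and derivatives at $(u,v)$. The changes have disjoint supports, so the required bounds on $f$ and $\phi$ hold for small $\delta$.

The quantities $G$ and $\operatorname{cost}$ continue to refer to the original $F$. At a point that creates a ball $B\subset X'$, we have $\nabla\phi(u)=0$ and $u-\nabla f(u)\in[-1,1]^d$, so $\chi=\|\nabla f(u)\|$. If the first change was made, this equals $\delta wG(B)$. If it was not, then $G(B)\le\|\nabla F(\xi)\|+Cr\le(1+C)\|\nabla F(\xi)\|$. In both cases,

$$\chi\ge c\,\delta w\,G(B)\qquad\text{and}\qquad\|h\|^{1/2}\ge\delta wr. \tag{3.4}$$

The stage ends as soon as at least $K^{d-1}/200$ sites have been asked about. For large $K$, this respects the budget of Lemma 3.2. We then fix the current snake. Its end is at distance more than $10$ from every scaled evaluation point of the stage, so it lies outside all the balls. By Lemma 3.4(ii), the next stage can begin there.

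*The contribution of a completed stage.* Each asked site is within distance $10$ of a scaled evaluation point. Hence at least $cK^{d-1}$ of these points are at mutual distances at least $20$ and within distance $10$ of a site. Each of them lies in a ball.

A ball of radius less than $r_0$ is tangent to an earlier ball. Starting from the ball of each selected point, follow such tangencies until reaching a ball of radius $r_0$ or a center at distance at least $3$ from the first center. The balls visited lie within distance $4$ of the selected point. They are therefore contained in $X'$, and different selected points use different balls. By Lemma 3.4(iv),

$$\sum_{B\subset X'}\operatorname{cost}(B)\ge cK^{d-1}.$$

By (3.4), the point that created a ball $B$ of positive cost contributes to the series in (3.3) at least

$$c(\delta w)^\theta\operatorname{cost}(B)\ \text{ if }d=2,\qquad c(\delta w)^{1+\theta}\operatorname{cost}(B)\ \text{ if }d=3.$$

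For $d=2$ we used $r^\theta\ge r$. In both cases, the stage contributes at least $c(\delta\varrho)^{d-2+\theta}K^{1-\theta}$. We choose $K$ so that this is at least $1$.

*Conclusion.* Suppose that every stage ends. The functions converge in $C^1$ to a problem that satisfies Assumption 2.1 and agrees with all the reports. Since $\chi_k\le1$, the terms in (3.3) do not decrease when $\theta$ decreases. For any fixed $\theta<1$, all late stages therefore contribute at least $1$, and (3.3) holds.

Suppose instead that some stage never ends. Its snake is eventually constant. The changes in the balls have disjoint supports and uniformly Lipschitz gradients, so they again define an admissible problem that agrees with all the reports. The function $f$ has a unique critical point, and the $u$-components of the evaluation points stay at a positive distance from it.

If $\inf_k(\chi_k+\eta_k)=0$, Lemma 2.2 gives a feasible point $(u,v)$ in the closure of $\{x^k\}$ with $\chi=0$. Since $\|v\|\le1/4$, the bounds on $v$ are inactive, and $u$ is stationary for $f$ on $[-1,1]^d$. Near the boundary $f=\delta_0\|u\|^2$, so $u$ must be the critical point. This is a contradiction. ∎

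The classification follows from the three preceding theorems.

**THEOREM 3.6.** *Let $1\le m<n$ and $d=n-m$. For deterministic methods and problems satisfying Assumption 2.1, the following hold.*

- *If $d=1$, every pair of positive numbers is attainable.*
- *If $d=2$, the pair $(a,b)$ is attainable if and only if $a\ge1/2$ and $b\ge1$.*
- *If $d\ge3$, the pair $(a,b)$ is attainable if and only if $b\ge2$ and $\frac1{2a}+\frac1b\le1$.*

*The conditions remain necessary if the constants in (2.2) may depend on the individual problem.*

*Proof.* Sufficiency follows from Theorems 2.3 and 2.5. For necessity, suppose that a method satisfies (2.2) on the problem given by Theorem 3.5. Then $\chi_k+\eta_k\to0$, so (3.3) holds. The nonincreasing rearrangements of $\{\eta_k\}$ and $\{\chi_k\}$ are bounded by multiples of $j^{-1/a}$ and $j^{-1/b}$, respectively.

Let $d=2$. If $\min\{2a,b\}<1$, the first series in (3.3) converges for $\min\{2a,b\}<\theta<1$, a contradiction.

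Let $d\ge3$. If $b<2$, the second series is at most $\sum_k\chi_k^{1+\theta}$, which converges for $\theta$ close to $1$. If $\frac1{2a}+\frac1b>1$, the rearrangement inequality [7, Theorem 368] bounds it by a multiple of $\sum_jj^{-\theta/b-1/(2a)}$. This also converges for $\theta$ close to $1$. Both cases contradict (3.3). ∎

*Remark.* The proof of Theorem 3.5 remains valid if $v$ and $\phi$ are omitted. Thus, for every deterministic first-order method on $[-1,1]^3$, there is a single function with Lipschitz gradient such that $\sum_k\|\nabla f(x^k)\|^b=\infty$ for all $0<b<2$. On the same domain, one $\varepsilon$-stationary point can be found with $O(\varepsilon^{-1})$ evaluations [9]. Our result does not settle the question of [13] about the time needed to find the first such point in $\mathbb R^3$.

## 4. Future research.

The adversary of Theorem 3.5 reacts to each evaluation, so the theorem does not cover randomized methods. Randomization is known to shorten the search for one approximate stationary point [13]. It would be interesting to know whether $(1,2)$ is also Pareto optimal for randomized methods in some fixed dimension, and if so from which dimension on.

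Our problems have Lipschitz gradients but need not be twice differentiable. The attainable region for smoother problems and higher-order methods remains to be found. Finally, Algorithm 2.2 uses the constants $L$ and $\sigma$ and begins with a global sample of $\Omega$. A practical IR method that attains $(1/2,1)$ with two degrees of freedom, without these devices, would be of interest.
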